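\documentclass[leqno]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Id}{Id}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}

\begin{document}

\title{\textbf{Why does the classical Schwarz method fail for
time-harmonic elastic waves?\\ A short proof for two half-planes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the results of Brunet, Dolean and Gander on the
classical Schwarz method for the time-harmonic Navier equations, in a
homogeneous isotropic plane covered by two overlapping half-planes. A
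mirror symmetry reduces the iteration to one scalar equation,
$\sinh\theta=q\sinh\eta$. From it we read off that low Fourier modes
stagnate and high modes converge for every positive overlap, and that all
intermediate modes diverge if the overlap is below an explicit bound. For
larger overlaps, an interval of intermediate modes still diverges. We also
recover the largest convergence factor asymptotically for small overlap.
\end{abstract}

\section{Mathematical model}\label{sec:1}

Small vibrations of frequency $\omega>0$ in a homogeneous isotropic solid
are governed by the Navier equations
\begin{equation}\label{Navier}
  -(\Delta^e+\omega^2\rho)\bu=\bff,\qquad
  \Delta^e\bu=\mu\Delta\bu+(\lambda+\mu)\nabla(\nabla\cdot\bu),
\end{equation}
for the displacement $\bu=(u_x,u_y)^T$, with source $\bff$, density
$\rho>0$ and Lam\'e coefficients $\lambda,\mu>0$. The solid carries
pressure and shear waves, with speeds and wave numbers
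\[
  C_p=\sqrt{\frac{\lambda+2\mu}{\rho}}>C_s=\sqrt{\frac{\mu}{\rho}},
  \qquad k_p=\frac{\omega}{C_p}<k_s=\frac{\omega}{C_s}.
\]

Brunet, Dolean and Gander \cite{BDG1} computed the convergence factor of
the classical Schwarz method for \eqref{Navier} on two half-planes. Their
main conclusion is that, for small overlap, the Fourier modes below $k_p$
stagnate, those between $k_p$ and $k_s$ diverge, and those above $k_s$
converge. They also found the worst rate of divergence to first order in
the overlap. The proof of the three regimes was deferred because of its
length, and appeared in \cite[Theorem~2.2]{BDG2}; see also the thesis
\cite{Brunet}. The proof in \cite{BDG2} is the simplest earlier one we know
of. For low modes it separates the real and imaginary parts of a complex
square root, follows its branch, and checks that two long trigonometric
expressions vanish. For the other modes it expands in the overlap at a
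fixed Fourier frequency. A footnote there reports divergence for large
overlap as a numerical observation that appears hard to prove.

We prove all the theorems and corollaries of \cite{BDG1} directly from
\eqref{Navier}. We need only one matrix entry, no branch of the square
root in the eigenvalues has to be followed, and the three regimes are
obtained without any expansion. The Fourier setting and the subdomain
solutions are those of \cite{BDG1}, following \cite{Gander}. The other
tools are classical: the splitting into pressure and shear waves, the
symmetry of the two subdomains, and the parametrization of the eigenvalues
of a $2\times2$ matrix by a hyperbolic angle, as in Floquet theory. Our
eigenvalues appear as squares, a form also used for other transmission
conditions in the proof of \cite[Theorem~3.3]{BDG2}.

\section{Classical Schwarz Algorithm}\label{sec:2}

Let $\Omega_1=(-\infty,\delta)\times\mathbb R$ and
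$\Omega_2=(0,\infty)\times\mathbb R$, where $\delta\ge0$ is the overlap.
Starting from an initial guess, the parallel Schwarz iterates are defined
for $n\ge1$ by
\begin{equation}\label{Schwarz}
\begin{aligned}
 -(\Delta^e+\omega^2\rho)\bu_1^n&=\bff\ \text{ in }\Omega_1,&\qquad
   \bu_1^n&=\bu_2^{n-1}\ \text{ on }x=\delta,\\
 -(\Delta^e+\omega^2\rho)\bu_2^n&=\bff\ \text{ in }\Omega_2,&
   \bu_2^n&=\bu_1^{n-1}\ \text{ on }x=0,
\end{aligned}
\end{equation}
with subdomain solutions that are bounded and outgoing at infinity. The
errors satisfy \eqref{Schwarz} with $\bff=0$. As in \cite{BDG1}, we study
each Fourier mode
$\hat\bu(x,k)=\int_{\mathbb R}e^{-\ii ky}\bu(x,y)\,\mathrm dy$ of the error
separately. Its \emph{convergence factor} $\rho_{cla}$ is the spectral
radius of the matrix by which two iterations act on it. Put
\[
  \lambda_1=\sqrt{k^2-k_s^2},\qquad \lambda_2=\sqrt{k^2-k_p^2},
\]
with values in $[0,\infty)\cup\ii[0,\infty)$, and
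\[
  q=\frac{k^2+\lambda_1\lambda_2}{k^2-\lambda_1\lambda_2},\qquad
  \eta=\frac\delta2(\lambda_2-\lambda_1),\qquad
  \sigma=\frac\delta2(\lambda_2+\lambda_1).
\]
The denominator of $q$ has positive real part. Indeed,
$0<\lambda_{1},\lambda_2<|k|$ for $|k|>k_s$, and otherwise
$\re(\lambda_1\lambda_2)\le0$, with strict inequality at $k=0$.

\begin{theorem}[Convergence factor]\label{th:factor}
Let $k\in\mathbb R$ and $\delta\ge0$, and let $\theta\in\mathbb C$ be any
solution of
\begin{equation}\label{key}
  \sinh\theta=q\sinh\eta .
\end{equation}
Two iterations of \eqref{Schwarz} act on the mode $k$ by a $2\times2$
matrix with eigenvalues $r_\pm=e^{-2\sigma\pm2\theta}$. Hence
\begin{equation}\label{rho}
  \rho_{cla}=\max\{|r_+|,|r_-|\}=e^{2(|\re\theta|-\re\sigma)}.
\end{equation}
Up to their order, the eigenvalues can also be written as in
\cite[Theorem~1]{BDG1},
\begin{equation}\label{rpm}
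  r_\pm=\frac{X^2}{2}+e^{-\delta(\lambda_1+\lambda_2)}
  \pm\frac12\sqrt{X^2\bigl(X^2+4e^{-\delta(\lambda_1+\lambda_2)}\bigr)},
  \qquad X=q\bigl(e^{-\lambda_1\delta}-e^{-\lambda_2\delta}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
A solution $\theta$ exists because $\sinh$ maps $\mathbb C$ onto
$\mathbb C$. With $\phi_1=\partial_xu_y-\partial_yu_x$ and
$\phi_2=\nabla\cdot\bu$, the homogeneous equation \eqref{Navier} reads
\begin{equation}\label{split}
  \omega^2\bu=C_s^2(\partial_y\phi_1,-\partial_x\phi_1)^T-C_p^2\nabla\phi_2 .
\end{equation}
Its curl and divergence give
$\partial_x^2\hat\phi_j=\lambda_j^2\hat\phi_j$. On $\Omega_2$, the
condition at infinity retains the multiples of $e^{-\lambda_jx}$. By
\eqref{split}, the admissible displacements there are the linear
combinations of the columns of $VE(x)$, where
\[
  V=\begin{bmatrix}k&\ii\lambda_2\\-\ii\lambda_1&k\end{bmatrix},\qquad
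  E(x)=\diag(e^{-\lambda_1x},e^{-\lambda_2x}),\qquad
  \det V=k^2-\lambda_1\lambda_2\ne0 .
\]
With $J=\diag(1,-1)$, the mirror map $\bu(x,y)\mapsto J\bu(\delta-x,y)$
preserves the homogeneous equation and exchanges the subdomains. For
$n\ge1$ the errors are therefore
\[
  \hat\bu_1^n=JVE(\delta-x)\ba^n,\qquad \hat\bu_2^n=VE(x)\bb^n,
  \qquad \ba^n,\bb^n\in\mathbb C^2 .
\]
In these coordinates both transmission conditions involve the same matrix:
\[
  \ba^{n+1}=T\bb^{n},\qquad \bb^{n+1}=T\ba^{n},\qquad
  T=V^{-1}JV\,E(\delta).
\]
Two iterations thus act by $T^2$. The matrix $V^{-1}JV$ is similar to $J$,
so it has trace $0$ and determinant $-1$. Its first diagonal entry is
$(k,-\ii\lambda_2)(k,\ii\lambda_1)^T/\det V=q$, so the second is $-q$.
Since $E(\delta)=e^{-\sigma}\diag(e^{\eta},e^{-\eta})$, we get
\[
  \tr T=X=2e^{-\sigma}q\sinh\eta=2e^{-\sigma}\sinh\theta,\qquad
  \det T=-e^{-2\sigma}.
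\]
The numbers $e^{-\sigma+\theta}$ and $-e^{-\sigma-\theta}$ have this sum
and this product. They are therefore the eigenvalues of $T$, and their
squares are $r_\pm$. Writing them instead as
$\frac12\bigl(X\pm\sqrt{X^2+4e^{-2\sigma}}\bigr)$ and squaring gives
\eqref{rpm}.
\end{proof}

\begin{corollary}[No overlap]\label{cor:none}
If $\delta=0$, then $T^2=V^{-1}J^2V=\Id$, so $r_\pm=1$ and every mode
stagnates.
\end{corollary}

We now come to the main result. Since $\rho_{cla}$ is even in $k$, we take
$k\ge0$. The three regimes correspond to the three ways in which $q$ acts
in \eqref{key}: it shrinks for low modes, rotates for intermediate modes,
and stretches for high modes.

\begin{corollary}[The three regimes with overlap]\label{cor:main}
For every $\delta>0$,
\[
  \rho_{cla}\ \begin{cases}
  =1,& k\in[0,k_p]\cup\{k_s\},\\
  >1,& k\in(k_p,k_s)\ \text{ with }\ \delta\sqrt{k_s^2-k^2}\le\pi,\\
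  <1,& k\in(k_s,\infty).
  \end{cases}
\]
In particular, there is an interval of divergent modes for every
$\delta>0$, and all modes in $(k_p,k_s)$ diverge if
\[
  0<\delta\le\delta_0:=\frac{\pi}{\sqrt{k_s^2-k_p^2}} .
\]
\end{corollary}

\begin{proof}
By \eqref{rho}, we have to compare $|\re\theta|$ with $\re\sigma$.

\emph{Stagnation.} For $k\le k_p$, the numbers $\eta$ and $\sigma$ are
imaginary and $\lambda_1\lambda_2\le0$, so $q\in[-1,1]$. Then
$q\sinh\eta\in\ii[-1,1]$, we can take $\theta$ imaginary, and
$\rho_{cla}=1$. For $k=k_s$ we have $\lambda_1=0$ and $q=1$, and
$\theta=\eta=\sigma>0$ again gives $\rho_{cla}=1$.

\emph{Divergence.} For $k_p<k<k_s$, write $\lambda_1=\ii\ell$ and
$\eta=t-\ii s$. Then $t=\delta\lambda_2/2=\re\sigma>0$, and
$s=\delta\ell/2\in(0,\frac\pi2]$ by assumption. We have
\[
  q=\frac{k^2+\ii\ell\lambda_2}{k^2-\ii\ell\lambda_2}=e^{2\ii\varphi},
  \qquad
  \sinh\eta=\sinh t\cos s-\ii\cosh t\sin s=R\,e^{-\ii\psi},
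\]
with $R>0$, $\varphi\in(0,\frac\pi2)$ and $\psi\in(0,\frac\pi2]$. Reading
$\tan\frac\pi2$ as $+\infty$, and using $\lambda_2<k$,
\[
  \tan\psi=\frac{\tan s}{\tanh t}>\frac st=\frac{\ell}{\lambda_2}
  >\frac{\ell\lambda_2}{k^2}=\tan\varphi .
\]
Thus $0<\varphi<\psi$, that is, $|2\varphi-\psi|<\psi$. So
$\sinh\theta=R\,e^{\ii(2\varphi-\psi)}$ has the same modulus as
$\sinh\eta$, and $\re\sinh\theta>\re\sinh\eta\ge0$. Now any $z=a+\ii b$
with $|\sinh z|=R$ satisfies $R^2=\cosh^2a-\cos^2b$, and hence
\begin{equation}\label{mono}
  (\re\sinh z)^2=\sinh^2a\,\cos^2b=\sinh^2a\,(\cosh^2a-R^2).
\end{equation}
Both factors on the right are nonnegative and increase strictly with
$|a|$. Comparing $z=\theta$ with $z=\eta$ gives $|\re\theta|>t=\re\sigma$,
so $\rho_{cla}>1$.

\emph{Convergence.} For all $k$, the definitions give
\begin{equation}\label{identity}
  q\eta-\sigma
  =\delta\,\frac{\lambda_1\lambda_2^2-k^2\lambda_1}{k^2-\lambda_1\lambda_2}
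  =-\frac{\delta k_p^2\lambda_1}{k^2-\lambda_1\lambda_2}.
\end{equation}
For $k>k_s$ we have $0<\lambda_1<\lambda_2<k$, so $q>1$, $\eta>0$, and
\eqref{identity} is negative. Take $\theta>0$. Since $\sinh$ is convex on
$[0,\infty)$ and vanishes at $0$, we have
$\sinh\theta=q\sinh\eta\le\sinh(q\eta)$. Therefore
$\theta\le q\eta<\sigma$, and $\rho_{cla}<1$.
\end{proof}

Corollary~\ref{cor:main} contains \cite[Corollary~2]{BDG1} and
\cite[Theorem~2.2]{BDG2}, with one explicit bound $\delta_0$ that serves
all modes at once. It also proves that divergent modes exist for large
overlap, as observed numerically in \cite{BDG2}.

It remains to find the worst rate of divergence, which is
\cite[Theorem~2]{BDG1}. We follow the plan used there, expanding in
$\delta$ and then maximizing in $k$. The expansion is already contained in
\eqref{identity}.

\begin{theorem}[Largest convergence factor for small overlap]\label{th:asym}
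Fix $\omega$, $C_p$ and $C_s$, and let $Q=\sqrt{C_p^4+8C_s^4}$. As
$\delta\to0^+$,
\[
  \max_k\rho_{cla}=1+c\,\delta+\mathcal O(\delta^2),\qquad
  c=\frac{\sqrt2\,C_s\omega\,(3C_p^2-Q)\sqrt{C_p^2Q-C_p^4-2C_s^4}}
         {C_p\,(C_p^2+C_s^2)^{3/2}\,(Q-C_p^2)} .
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:main}, it suffices to maximize over $[k_p,k_s]$,
where $\rho_{cla}$ is continuous because $T$ is. There
$\lambda_1=\ii\ell$, $|q|=1$ and $|\eta|=\frac\delta2\sqrt{k_s^2-k_p^2}$.
For small $\delta$ we can thus take
$\theta=\arsinh(q\sinh\eta)=q\eta+\mathcal O(\delta^3)$, uniformly in $k$.
The real part of \eqref{identity} gives
\[
  2\re(q\eta-\sigma)=\delta g,\qquad
  g=\frac{2k_p^2\ell^2\lambda_2}{k^4+\ell^2\lambda_2^2}\ge0 .
\]
In particular $\re(q\eta)\ge0$, so \eqref{rho} yields
$\log\rho_{cla}=\delta g+\mathcal O(\delta^3)$ uniformly. We only have to
show that $\max g=c$.

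Put $P=C_p^2$, $S=C_s^2$ and $\gamma=\omega/(C_pC_s)$, so that
$k_p^2=\gamma^2S$ and $k_s^2=\gamma^2P$. Substituting
$k^2=\gamma^2(S+\xi)$, we get
\[
  g=2\gamma S\,\frac{\sqrt\xi\,(P-S-\xi)}{S^2+(P+S)\xi},
  \qquad 0\le\xi\le P-S .
\]
This function vanishes at the endpoints and is positive in between. Its
critical points solve $(P+S)\xi^2+(P^2+2S^2)\xi-S^2(P-S)=0$. This equation
has discriminant $P^2Q^2$ and exactly one positive root $\xi_*$, which must
be the maximizer. It satisfies
\[
  \xi_*=\frac{PQ-P^2-2S^2}{2(P+S)},\quad
  P-S-\xi_*=\frac{P(3P-Q)}{2(P+S)},\quad
  S^2+(P+S)\xi_*=\frac{P(Q-P)}{2}.
\]
Inserting these values and $\gamma S=\omega C_s/C_p$ gives $g=c$.
\end{proof}

\section{Examples}\label{sec:3}

Consider first the parameters used in \cite{BDG1}: $C_p=1$, $C_s=0.5$ and
$\delta=0.1$. Here $\delta_0=\pi/(\sqrt3\,\omega)$, which is about $1.81$
for $\omega=1$ and $0.36$ for $\omega=5$. In both cases $\delta<\delta_0$.
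By Corollary~\ref{cor:main}, the divergent modes $k\ge0$ are exactly those
in $(1,2)$ and $(5,10)$, respectively.

Our second example shows that divergence on the whole of $(k_p,k_s)$
requires some bound on the overlap. For any material and any
$\delta>2\delta_0$, there is a $k\in(k_p,k_s)$ with $\delta\ell=2\pi$. For
this mode $\sinh\eta=-\sinh t$ is real and nonzero, while $q$ has modulus
one and is not real. Hence $|\sinh\theta|=|\sinh\eta|$ and
$|\re\sinh\theta|<|\re\sinh\eta|$. By \eqref{mono} we get $|\re\theta|<t$,
so this intermediate mode converges. The bound $\delta_0$ therefore cannot
be enlarged by more than a factor of two.

\section{Conclusion}\label{sec:4}

For the time-harmonic Navier equations with constant coefficients on two
half-planes, the convergence factor of the classical Schwarz method is
determined by the relation $\sinh\theta=q\sinh\eta$. Low modes stagnate
because $q\in[-1,1]$, and high modes converge by the convexity of $\sinh$;
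both facts hold for every positive overlap. Intermediate modes with
$\delta\sqrt{k_s^2-k^2}\le\pi$ diverge because $q$ turns $\sinh\eta$
towards the real axis. Such modes exist for every $\delta>0$, so in this
setting no choice of overlap makes all modes converge.

\end{document}
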